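# A Short Proof of the Superlinear Convergence of DOBOC, with a Corrected Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns DOBOC, the distributed second-order method of Xu, Guo, Lu, and Zhang. Their main theorem asserts superlinear convergence, with an error ratio of at most $c^{k+1}$ at iteration $k$. We prove superlinear convergence under exactly their hypotheses, by a single recursion along the inner loop. The proof uses no matrix inverse, no derivative of the update map, and no Lipschitz condition on the Hessian. The printed bound $c^{k+1}$ cannot be proved, because it is false, as we show by example. We obtain it with an explicit additional term, which vanishes for quadratic objectives and is negligible when the Hessian is Lipschitz and $c>0$. Finally, we prove the linear rate of the variant DOBOC-$K$ in a few lines, with fewer assumptions and a better constant.

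## I. INTRODUCTION

Let $n$ agents, each knowing one function $f_i:\mathbb R^p\to\mathbb R$ and exchanging messages only along the edges of a network, seek to solve

$$\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y). \tag{1}$$

Newton's method is hard to use here, since the inverse Hessian does not share the sparsity of the network. Network Newton [2] truncates a series for this inverse, while DONE [3] and the method of [4] approach the Newton step by inner linear iterations. Following [5], Xu, Guo, Lu, and Zhang [1] derived from an optimal control problem the algorithm DOBOC, whose inner loop grows by one step per iteration. Their main result [1, Theorem 1] states that a convergent DOBOC sequence is superlinearly convergent, with

$$\|x_{k+1}-x_*\|\le c^{k+1}\|x_k-x_*\|,\qquad c=\|I-\eta\nabla^2F(x_*)\|<1. \tag{2}$$

Here $\eta$ is the step size, $F$ is a penalized form of (1), and $x_*$ minimizes $F$. The argument in [1] linearizes the update map at $x_*$ and discards the remainder.

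Later papers treat related iterations built on a regularized inverse Hessian. An analogue of (2), with an unspecified constant factor and for large $k$, is stated in [6]. In [7] the Taylor remainder is kept as an $o(\cdot)$ term. Since the update map changes with $k$, this approach needs control of the remainder that is uniform in $k$. Estimates uniform in the length of the inner loop are developed in [8], under a locally Lipschitz Hessian. That paper also identifies the inner loop as a Richardson iteration.

The underlying principle is classical. Newton methods with increasingly many inner steps were studied by Ortega and Rheinboldt [9] and Sherman [10]. The qualitative superlinear convergence of DOBOC can also be deduced from the inexact Newton theory of Dembo, Eisenstat, and Steihaug [11], although that route does not directly give the constant in (2). Separating the truncation error from the linearization error is an idea from this literature, and we do not claim it.

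Our simplification is to compare the inner loop, one step at a time, with the same loop for the quadratic model of $F$ at $x_*$. The difference obeys a contracting recursion, so uniformity in $k$ is automatic. This gives superlinear convergence under the hypotheses of [1], with the leading term $c^{k+1}$ and an explicit remainder. We do not prove (2) as printed: Proposition 2 shows that it can fail for every large $k$, and that under those hypotheses no geometric bound on the ratio holds at all. We also give a short proof of the second theorem of [1], on DOBOC-$K$. None of our proofs relies on a result of [1]–[11].

Section II sets up the penalized problem, and Section III recalls the two algorithms. Section IV contains the proofs and the counterexamples. Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $\mathbf 1$ is the all-ones vector. We write $A\preceq B$ when $B-A$ is positive semidefinite. A sequence converges *superlinearly* to $x_*$ if $\|x_{k+1}-x_*\|\le r_k\|x_k-x_*\|$ with $r_k\to0$.

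## II. PROBLEM FORMULATION

The network is described by a symmetric, doubly stochastic matrix $W=(w_{ij})$ with nonnegative entries and positive diagonal. For $i\ne j$, the entry $w_{ij}$ vanishes unless $i$ and $j$ are neighbors. Fix $\lambda>0$ and put $Z=W\otimes I$. As in [1], [2], problem (1) is replaced by the minimization of

$$F(x)=\sum_{i=1}^n f_i(x^i)+\frac1{2\lambda}x^T(I-Z)x,\qquad x=(x^1,\dots,x^n)\in\mathbb R^{np}. \tag{3}$$

All convergence statements refer to the minimizer $x_*$ of $F$. We abbreviate

$$e_k=x_k-x_*,\qquad H_k=\nabla^2F(x_k),\qquad H_*=\nabla^2F(x_*),$$

$$B_k=I-\eta H_k,\qquad B_*=I-\eta H_*,\qquad c=\|B_*\|.$$

## III. THE DISTRIBUTED OPTIMIZATION METHOD

### A. The DOBOC Algorithm

At the point $x_k$, the agents run the inner loop

$$\hat g_{-1}=0,\qquad \hat g_l=\eta\nabla F(x_k)+B_k\hat g_{l-1},\quad l=0,1,\dots, \tag{4}$$

where the dependence of $\hat g_l$ on $k$ is suppressed. Each step needs one exchange between neighbors. DOBOC stops the loop at $l=k$ and sets

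$$x_{k+1}=x_k-\hat g_k. \tag{5}$$

This is [1, (15)–(17)] in compact form.

### B. The Variant DOBOC-$K$

For a fixed integer $K\ge1$, DOBOC-$K$ stops the same loop at $l=K-1$ and sets

$$x_{k+1}=x_k-\hat g_{K-1}. \tag{6}$$

## IV. CONVERGENCE ANALYSIS

We treat DOBOC first, then show that (2) fails, and finally turn to DOBOC-$K$. The standing hypothesis is that of [1].

**Assumption 1.** Each $f_i$ is of class $C^2$, and $mI\preceq\nabla^2f_i\preceq MI$ everywhere, where $0<m\le M<\infty$.

The following bound is known [2]. We include its proof.

**Proposition 1.** *Under Assumption 1, $mI\preceq\nabla^2F\preceq aI$, where $a=M+2(1-\min_iw_{ii})/\lambda$.*

*Proof.* The $i$th Gershgorin disc of the symmetric matrix $I-W$ has center and radius $1-w_{ii}$. Hence $0\preceq I-Z\preceq2(1-\min_iw_{ii})I$. Divide by $\lambda$ and add the block diagonal matrix of the local Hessians. ∎

In particular, $x_*$ exists and is the only zero of $\nabla F$. For $0<\eta<2/a$, both $\|B_k\|$ and $c$ are at most

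$$q=\max\{|1-\eta m|,\,|1-\eta a|\}<1.$$

Define

$$\gamma=\frac{2\eta}{1-q},\qquad \omega_k=\max_{0\le s\le1}\|\nabla^2F(x_*+se_k)-H_k\|.$$

**Theorem 1.** *Let Assumption 1 hold and let $0<\eta<2/a$. Every DOBOC sequence satisfies, for all $k\ge0$,*

$$\|x_{k+1}-x_*\|\le\big(c^{k+1}+\gamma\omega_k\big)\|x_k-x_*\|. \tag{7}$$

*If the sequence converges, then its limit is $x_*$ and $\omega_k\to0$, so the convergence is superlinear.*

*Proof.* Fix $k$ and put $d_l=e_k-\hat g_l-B_*^{l+1}e_k$. Then $d_{-1}=0$, and (4) gives

$$d_l=B_kd_{l-1}+\eta\big[H_ke_k-\nabla F(x_k)\big]+\eta(H_*-H_k)B_*^{l}e_k. \tag{8}$$

Since $\nabla F(x_k)=\int_0^1\nabla^2F(x_*+se_k)e_k\,ds$ and $\|B_*\|\le1$, each of the last two terms has norm at most $\eta\omega_k\|e_k\|$. Thus $\|d_l\|\le q\|d_{l-1}\|+2\eta\omega_k\|e_k\|$, and by induction $\|d_l\|\le\gamma\omega_k\|e_k\|$ for every $l$. By (5), $e_{k+1}=B_*^{k+1}e_k+d_k$, which proves (7).

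Now let $x_k\to\bar x$. Since $H_k$ commutes with $B_k$, each step of (4) multiplies $\nabla F(x_k)-H_k\hat g_l$ by $B_k$. Therefore

$$\nabla F(x_k)-H_k(x_k-x_{k+1})=B_k^{k+1}\nabla F(x_k).$$

Letting $k\to\infty$ gives $\nabla F(\bar x)=0$, so $\bar x=x_*$. Continuity of $\nabla^2F$ at $x_*$ then gives $\omega_k\to0$. ∎

**Remark 1.** The convergence hypothesis holds automatically near $x_*$. Take a ball centered at $x_*$ on which any two Hessians differ in norm by at most $(1-c)/(2\gamma)$. By (7), every step from a point of this ball multiplies the error norm by at most $(1+c)/2<1$.

The next assumption is used in [1] only for DOBOC-$K$. Here it serves to measure how close (2) is to being true.

**Assumption 2.** Each $\nabla^2f_i$ is Lipschitz continuous with constant $L$.

**Corollary 1.** *Let Assumption 1 hold and let $0<\eta<2/a$.*

*(a) If every $f_i$ is quadratic, then (2) holds for all $k$ and all $x_0$.*

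*(b) Let Assumption 2 hold and let the DOBOC sequence converge. If $c>0$, then*

$$\|x_{k+1}-x_*\|\le\big(1+O(2^{-k})\big)\,c^{k+1}\|x_k-x_*\|. \tag{9}$$

*If $c=0$, then $\|x_{k+1}-x_*\|\le\gamma L\|x_k-x_*\|^2$.*

*Proof.* In case (a), $\omega_k=0$. In case (b), $\nabla^2F(x)-\nabla^2F(y)$ is block diagonal with blocks of norm at most $L\|x-y\|$, so $\omega_k\le L\|e_k\|$. This settles $c=0$. If $c>0$, Theorem 1 gives $\|e_{k+1}\|\le(c/2)\|e_k\|$ for large $k$. Hence $\omega_k=O((c/2)^k)$, and (7) becomes (9). ∎

The following examples show that the factor $1+O(2^{-k})$ in (9) cannot be replaced by $1$, and that Assumption 2 cannot simply be omitted. They are not needed for Theorem 1.

**Proposition 2.** *Fix any $W$ and $\lambda$. Let $p=1$, $m=1$, $M=3$, and $0<\eta<1/a$. For each statement below, there are objectives satisfying Assumption 1 and a convergent DOBOC sequence for which it holds.*

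*(i) Assumption 2 holds, and (2) fails for all large $k$.*

*(ii) For some $\kappa>0$ and all $k$, $\|e_{k+1}\|\ge\kappa(k+1)^{-4}\|e_k\|>0$. In particular, no bound $\|e_{k+1}\|\le Cr^k\|e_k\|$ with $r<1$ holds.*

*Proof.* Let every $f_i$ equal $\phi$, where $\phi(0)=\phi'(0)=0$ and, in the respective cases,

$$\text{(i)}\quad \phi''(t)=1+\min\{|t|,2\},\qquad\qquad \text{(ii)}\quad \phi''(t)=1+s(t)+s(t)^2.$$

Here $s(0)=0$ and $s(t)=1/\ln\big(1/\min\{|t|,\tfrac13\}\big)\in(0,1)$ for $t\neq0$. In both cases $\phi''$ is continuous with values in $[1,3]$, and in case (i) it is Lipschitz. We have $x_*=0$. The matrix $H_*=I+(I-W)/\lambda$ has spectrum in $[1,a]$ and has the eigenvalue $1$, so $c=1-\eta$.

For $0<t\le\frac13$, the derivative $\phi'(t)$ equals $t+t^2/2$ in case (i) and $t(1+s(t))$ in case (ii). Hence $\theta(t)=1-\phi'(t)/(t\phi''(t))$ satisfies

$$\text{(i)}\quad\theta=\frac{t}{2+2t}\in\Big[\frac t4,\frac12\Big],\qquad\qquad\text{(ii)}\quad\theta=\frac{s^2}{1+s+s^2}\in\Big[\frac{s^2}3,\frac12\Big].$$

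Start at $x_0=\frac13\mathbf 1$. Since $W\mathbf 1=\mathbf 1$, the iterates have the form $x_k=t_k\mathbf 1$. Put $b_k=1-\eta\phi''(t_k)\in[1-3\eta,c]$, and note that $1-3\eta>0$ because $a\ge3$. Summing (4) gives $\hat g_k=(1-b_k^{k+1})\frac{\phi'(t_k)}{\phi''(t_k)}\mathbf 1$, so

$$\rho_k:=\frac{t_{k+1}}{t_k}=b_k^{k+1}+\theta(t_k)\big(1-b_k^{k+1}\big),\qquad\text{with}\quad 1-b_k^{k+1}\ge\eta. \tag{10}$$

By induction, $0<t_k\le\frac13$ and $(1-3\eta)^{k+1}\le\rho_k\le1-\eta/2$. Thus the sequence converges, and $\|e_{k+1}\|=\rho_k\|e_k\|$.

In case (i), $b_k=c-\eta t_k$, so $c^{k+1}-b_k^{k+1}\le(k+1)c^k\eta t_k$. By (10),

$$\rho_k-c^{k+1}\ge\eta t_k\big[\tfrac14-(k+1)c^k\big],$$

which is positive for all large $k$.

In case (ii), $t_k\ge\frac13(1-3\eta)^{k(k+1)/2}$, so $1/s(t_k)=O((k+1)^2)$. By (10), $\rho_k\ge\eta\,s(t_k)^2/3\ge\kappa(k+1)^{-4}$ for some $\kappa>0$. ∎

We now turn to DOBOC-$K$. The proof is the usual descent argument for gradient methods [12, Sec. 9.3], with the square completed. It replaces the cubic expansion and the induction on the rate used in [1], and it does not need Assumption 2.

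**Theorem 2.** *Let Assumption 1 hold and let $0<\eta\le1/(aK)$. From any $x_0$, DOBOC-$K$ satisfies*

$$F(x_k)-F(x_*)\le(1-\epsilon_K)^k\big(F(x_0)-F(x_*)\big),\qquad \epsilon_K=\frac ma\big[1-(1-\eta a)^{2K}\big]. \tag{11}$$

*Proof.* Write $v=\nabla F(x_k)$ and $g=\hat g_{K-1}$. By (4), $g=\sigma(H_k)v$, where $\sigma(t)=\eta\sum_{j=0}^{K-1}(1-\eta t)^j$. For $t\in[m,a]$ we have $0\le1-\eta a\le1-\eta t\le1$, and so

$$1-(1-\eta a)^K=a\sigma(a)\le a\sigma(t)\le a\eta K\le1.$$

Hence $\|v-ag\|\le(1-\eta a)^K\|v\|$. Since $\nabla^2F\preceq aI$,

$$F(x_{k+1})-F(x_k)\le-v^Tg+\frac a2\|g\|^2=\frac{\|v-ag\|^2-\|v\|^2}{2a}\le-\frac{\epsilon_K}{2m}\|v\|^2.$$

Since $\nabla^2F\succeq mI$,

$$F(x_*)-F(x_k)\ge-v^Te_k+\frac m2\|e_k\|^2\ge-\frac{\|v\|^2}{2m}.$$

Together these give $F(x_{k+1})-F(x_*)\le(1-\epsilon_K)(F(x_k)-F(x_*))$. ∎

**Remark 2.** Theorem 2 contains [1, Theorem 2]. That result assumes, among other conditions, that $\eta<m/(a^2K^2)$, which implies $\eta<1/(aK)$. It asserts (11) with $\epsilon_K$ replaced by

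$$\epsilon=m\eta\Big(\frac{2m}a-a\eta K^2\Big)-D\eta^3,\qquad D=\frac{a^3(2a)^{3/2}K^3L}{6m^3}\big(F(x_0)-F(x_*)\big)^{1/2}.$$

This follows from (11), because $\epsilon\le m\eta(2-a\eta)=\epsilon_1\le\epsilon_K<1$.

It also asserts that $\epsilon>0$. We have $\epsilon>\eta(m^2/a-D\eta^2)$, so this holds when $aD\eta^2<m^2$. That is the remaining step-size condition of [1], once the exponent $2/3$ printed there on $2a$ is read as $3/2$. The rate inequality holds under either reading.

## V. CONCLUSION

The recursion (8), together with one passage to the limit, proves that every convergent DOBOC sequence converges superlinearly under the original hypotheses. The ratio bound $c^{k+1}$ of [1] is valid for quadratic objectives. For Lipschitz Hessians and $c>0$, it is valid up to a factor tending to one. It is false in general, and (7) is a replacement that holds at every iteration. For DOBOC-$K$, a single descent inequality gives global linear convergence without any Lipschitz condition on the Hessian.
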